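# A One-Step Proof That Decision Trees Are Invariant To Forward Loss Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training labels are often wrong, and a common remedy is to modify the loss. Sztukiewicz, Good and Dubrawski showed that one such remedy, forward correction, cannot change the optimal loss of a decision tree structure when the optimal leaf values are weighted means. We prove this theorem in one step, without identifying any optimal leaf value. The proof therefore works for every loss function. We also show that their companion theorem on symmetric losses is false as stated, and we give the exact condition under which its conclusion holds.

**INTRODUCTION AND RELATED WORK**

Two standard defenses against mislabeled data are to correct the loss with a model of the noise (Patrini et al., 2017) and to use a symmetric loss (Ghosh et al., 2017; Charoenphakdee et al., 2019). Growing a decision tree is greedy loss minimization, so both can be tried on trees (Wilton & Ye, 2024; Sztukiewicz et al., 2024). Theorem 1 of Sztukiewicz et al., which we take as their main result, says that forward correction leaves the loss of every tree structure unchanged.

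Their proof, the only one we know of, is already short. It starts from the weighted-mean minimizer in each leaf and changes variables to solve for the corrected minimizer. It then inserts that solution into the total loss and cancels. The closest earlier argument is Theorem 2 of Patrini et al. (2017). It treats forward correction as a change of link function, and it too relies on a formula for the minimizer, the one for proper composite losses.

Does invariance require any knowledge of the minimizer? We show that it does not: the change of variables, applied to the whole tree at once, is the entire proof. The change of variables itself comes from these two papers. It is also standard that an optimal risk depends only on the attainable losses (see Williamson & Cranko, 2023). Our contribution is to remove the other steps, along with the hypothesis they needed.

**THEORETICAL ANALYSIS**

Fix data $\{(x_i,y_i)\}_{i=1}^n$ with labels among the one-hot vectors $e_1,\dots,e_c$, where $c\ge2$. A loss assigns a value $\mathcal L(y,\hat y)\in\mathbb R\cup\{+\infty\}$ to each label $y$ and prediction $\hat y\in\mathbb R^c$. A loss meant only for probability vectors, such as cross-entropy, is set to $+\infty$ elsewhere.

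A tree structure with $q$ leaves sends $x$ to the indicator $\mu(x)\in\{0,1\}^q$ of its leaf. We collect the leaf values as the columns of $V\in\mathbb R^{c\times q}$, so the tree predicts $V\mu(x)$ and incurs the loss

$$R(V)=\sum_{i=1}^n\mathcal L\big(y_i,V\mu(x_i)\big).$$

The *loss of the structure* is $\inf_V R(V)$. The *gain* of a split is the decrease it causes in this quantity.

**Forward correction only renames the leaf values.** Given a noise transition matrix $T$, forward correction replaces $\mathcal L(y,\hat y)$ with $\mathcal L(y,T\hat y)$. The objective becomes

$$R_T(V)=\sum_{i=1}^n\mathcal L\big(y_i,TV\mu(x_i)\big).$$

As in Sztukiewicz et al., $T$ is a single invertible matrix and leaf values range over $\mathbb R^c$. Their proof uses these conventions when it replaces each leaf value $v$ with $T^{-1}v$. If the correction is written with $T^\top$, as in Patrini et al., read $T^\top$ for $T$ throughout.

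**Theorem 1.** *For every loss function and every tree structure, $\inf_V R_T(V)=\inf_V R(V)$. Moreover, $V$ minimizes $R_T$ if and only if $TV$ minimizes $R$.*

Appendix A.1 gives the proof. The theorem of Sztukiewicz et al. is the special case in which weighted means minimize $R$, and the second sentence recovers their corrected leaf values. Since the loss of every structure is preserved, so is every gain. Greedy growth with the same tie-breaking therefore selects the same splits.

The proof uses no property of $\mu$. It also covers soft trees with fixed fractional memberships, whose loss need not separate over leaves.

**Symmetry alone does not force one-hot leaves.** Now let leaf values range over any set $D\subseteq\mathbb R^c$ that contains $e_1,\dots,e_c$ and on which the loss is finite. The loss is *symmetric* if $\sum_k\mathcal L(e_k,v)$ equals a constant $C$ on $D$. A *plurality indicator* of a leaf is a vector $e_j$ such that $j$ is a most frequent class in that leaf.

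Theorem 2 of Sztukiewicz et al. asserts that a symmetric, non-negative loss is always minimized by a plurality indicator. The next section gives a counterexample. The correct condition is that a confident wrong prediction be the worst possible one.

**Theorem 2.** *A symmetric loss is minimized by some plurality indicator in every nonempty leaf of every data set if and only if*

$$\mathcal L(e_k,v)\le\mathcal L(e_k,e_j)\qquad\text{for all } v\in D \text{ and all } j\ne k. \tag{$*$}$$

*In that case every plurality indicator is a minimizer.*

Appendix A.2 gives the proof. The "if" half is in essence Theorem 3 of Wilton & Ye (2024) on conservative losses, and what we add is the converse. Related statements appear for two classes in Charoenphakdee et al. (2019, Theorem 8), and under a monotonicity assumption in Zhou et al. (2021, Theorem 3).

Under $(*)$, a split whose children share a plurality class $j$ has zero gain, because $e_j$ is optimal in the parent and in both children. The obstacle to tree growth described by Sztukiewicz et al. thus remains for these losses. They include absolute error on the probability simplex, $\mathcal L(e_k,v)=2(1-v_k)$.

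**ANALYSIS OF EXAMPLES**

None of the three conventions behind Theorem 1 can be dropped, even for squared error, which weighted means minimize. Take $c=2$ and one leaf holding two samples labeled $e_1$, so the uncorrected loss of the structure is $0$. Let $T_\eta$ flip each label with probability $\eta$. Appendix B derives the following exact values.

| Convention dropped | Setting | Minimum corrected loss |
|---|---|---|
| $T$ is invertible | $T=T_{1/2}$ | $1$ |
| Leaf values are unconstrained | $T=T_{1/4}$, leaf value in the simplex | $1/4$ |
| $T$ is the same for all samples | $T(x_1)=T_0$, $T(x_2)=T_{1/4}$ | $1/10$ |

For symmetric losses, apply the normalization of Ma et al. (2020) to squared error with $c=3$:

$$\mathcal L(e_k,v)=\frac{\|e_k-v\|^2}{\sum_{a=1}^3\|e_a-v\|^2}.$$

This loss is symmetric and non-negative on $\mathbb R^3$, and it vanishes on correct predictions. Its values for the three labels are $(0,\frac12,\frac12)$ at $v=e_1$ and $(\frac15,\frac15,\frac35)$ at $v=(\frac12,\frac12,0)$. In a leaf with class counts $(4,3,0)$, the only plurality indicator is $e_1$, with loss $3/2$. The second point has the smaller loss $7/5$.

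**CONCLUSION**

Decision trees are invariant to forward correction because the transition matrix permutes the possible leaf values, whatever the loss may be. For symmetric losses the form of the loss does matter, and plurality indicators are always optimal exactly when $(*)$ holds.

**REFERENCES**

N. Charoenphakdee, J. Lee, and M. Sugiyama. On symmetric losses for learning from corrupted labels. *ICML*, 2019. arXiv:1901.09314.

A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017. arXiv:1712.09482.

X. Ma, H. Huang, Y. Wang, S. Romano, S. Erfani, and J. Bailey. Normalized loss functions for deep learning with noisy labels. *ICML*, 2020. arXiv:2006.13554.

G. Patrini, A. Rozza, A. K. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017. arXiv:1609.03683.

L. Sztukiewicz, J. H. Good, and A. W. Dubrawski. Exploring loss design techniques for decision tree robustness to label noise. arXiv:2405.17672, 2024.

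R. C. Williamson and Z. Cranko. The geometry and calculus of losses. *Journal of Machine Learning Research*, 24:1–72, 2023.

J. Wilton and N. Ye. Robust loss functions for training decision trees with noisy labels. *AAAI*, 2024. arXiv:2312.12937.

X. Zhou, X. Liu, J. Jiang, X. Gao, and X. Ji. Asymmetric loss functions for learning with noisy labels. *ICML*, 2021. arXiv:2106.03110.

## A Theory and proofs

### A.1 Proof of Theorem 1

Since $R_T(V)=R(TV)$ and $V\mapsto TV$ is a bijection of $\mathbb R^{c\times q}$, the two objectives take the same set of values. Their infima therefore agree, and $R_T$ attains the infimum at $V$ exactly when $R$ attains it at $TV$. ∎

### A.2 Proof of Theorem 2

A leaf with class counts $w_1,\dots,w_c$ has loss $r(v)=\sum_k w_k\mathcal L(e_k,v)$.

Suppose $(*)$ holds, and let $j$ be any plurality class. Symmetry gives

$$r(v)=w_jC-\sum_{k\ne j}(w_j-w_k)\,\mathcal L(e_k,v). \tag{1}$$

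Every coefficient $w_j-w_k$ is non-negative, and by $(*)$ every loss in the sum is largest at $v=e_j$. Hence $e_j$ minimizes $r$.

Conversely, suppose every nonempty leaf has a minimizing plurality indicator. Fix $v\in D$ and $j\ne k$. For an integer $N\ge1$, take $w_j=N+1$, $w_k=0$, and all other counts equal to $N$. Symmetry gives, for all $u\in D$,

$$r(u)=N\big(C-\mathcal L(e_k,u)\big)+\mathcal L(e_j,u).$$

The only plurality indicator is $e_j$, so $r(e_j)\le r(v)$. This rearranges to

$$\mathcal L(e_k,v)-\mathcal L(e_k,e_j)\le\frac{\mathcal L(e_j,v)-\mathcal L(e_j,e_j)}{N}.$$

Letting $N\to\infty$ yields $(*)$. ∎

The rearrangement in (1) follows Appendix A.4 of Sztukiewicz et al. There the sum appears with a plus sign, which is where that proof fails.

## B Computations for the examples

For $v\in\mathbb R^2$, put $s=v_1+v_2$ and $d=v_1-v_2$. The matrix

$$T_\eta=\begin{pmatrix}1-\eta&\eta\\ \eta&1-\eta\end{pmatrix}$$

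preserves $s$ and multiplies $d$ by $1-2\eta$. Therefore

$$\|e_1-T_\eta v\|^2=\tfrac12(1-s)^2+\tfrac12\big(1-(1-2\eta)d\big)^2.$$

In every row of the table, $s=1$ is optimal. Summing over the two samples leaves the following.

1. In the first row the loss is $1$ for every $d$.
2. In the second row it is $(1-d/2)^2$ with $|d|\le1$, whose minimum is $1/4$ at $d=1$.
3. In the third row it is $\frac12(1-d)^2+\frac12(1-d/2)^2$, whose minimum is $1/10$ at $d=6/5$.
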